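# An Arithmetic Criterion for Asymptotic Exactness of the Gaussian Cramér–Rao Bound under Weak Random-Walk Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar, Varshney and Palaniswami computed the Cramér–Rao bound (CRB) for a polynomial signal observed in white Gaussian noise by a sensor whose bias is a Gaussian random walk. We ask how much smaller the CRB can be when the steps of the walk have the same variance but are not Gaussian. For step laws that have an absolutely continuous component or finite support, we prove a dichotomy. If the characteristic function satisfies $1-|\hat\mu(t)|\ge e^{-Ct}$ for some $C$ and all large $t$, the ratio of the two bounds tends to one as the drift weakens, uniformly in the sample size and the polynomial degree. Otherwise, at every drift strength and for every fixed degree, the Gaussian bound is too large along a sequence of sample sizes $N$. The excess is a factor $N^{1-o(1)}$ for the constant term and $N^{2-o(1)}$ for the other coefficients, and these exponents are the largest possible. An example shows that the criterion does not extend to all countably supported laws.

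## I. Introduction

### A. Drift that is not Gaussian

The analysis in [1] models the bias of a sensor as a Gaussian AR(1) process. Its most severe conclusions concern the random-walk case $\rho=1$. There the CRB for the constant term $\beta_0$ of a polynomial signal has a positive limit. The CRB for $\beta_p$, $p\ge1$, has order $N^{-2p+1}$, compared with $N^{-2p-1}$ without drift.

Generalized least squares attains these variances for every step law of the given variance. A nonlinear estimator might do better, especially if the bias moves by jumps of a few fixed sizes. When the drift is weak, only sums of many steps are visible through the noise, so the central limit theorem suggests that little can be gained. However, a long record can accumulate very small departures from normality. Whether it does so turns out to depend on the arithmetic of the steps.

### B. Summary of results

For a step law $\mu$ with characteristic function $\hat\mu$, define

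$$
\chi(\mu)\triangleq\limsup_{t\to\infty}\frac1t\log\frac1{1-|\hat\mu(t)|}\in[0,\infty], \tag{1}
$$

with $\log(1/0)=\infty$. Call a law of finite, positive variance *admissible* if it has a nonzero absolutely continuous component or finite support.

For admissible laws, we prove that the Gaussian CRB is asymptotically exact under weak drift, uniformly in $N$, if and only if $\chi(\mu)<\infty$. In that case no estimator improves on the variances of [1] by more than a vanishing fraction in worst-case mean squared error. If $\chi(\mu)=\infty$, the CRB comes within a factor $N^{o(1)}$ of its drift-free value along a subsequence.

### C. Related work

Gaussian noise maximizes the CRB among additive noises of a given covariance [2]. We need an inequality in the opposite direction. Information matrices for another non-Gaussian family, the stationary spherically invariant processes, are studied in [3].

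The closest results are central limit theorems for Fisher information [4], [5]. They concern one normalized sum, and need no arithmetic condition once Gaussian noise is added to that sum. We control the information matrix of an entire path of unbounded length. Polynomial lower bounds on $1-|\hat\mu|$ are used for Edgeworth expansions in [6]. For three-point laws, (1) is essentially the Liouville exponent that appears in the spectral theory of the almost Mathieu operator [7].

Several ideas in the proof are borrowed. Lemma 1 specializes the purification bound of quantum metrology [8], [9], although the model here is classical. Refining a preliminary estimate by a locally optimal measurement follows [10]. Recovering a number from phases at successive frequencies follows Kitaev [11], and correcting faults scale by scale is in the spirit of Gács [12]. The main new ingredient is Lemma 2, whose tracking scheme preserves an exponential tail bound through infinitely many scales.

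Section II fixes the model, and Section III gives the results for one sensor. Section IV treats networks, Section V shows that admissibility cannot simply be dropped, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We make three assumptions.

*1) Polynomial signal:* The signal is $\mathbf X\beta$, where $\mathbf X_{n,p}=n^p$ for $1\le n\le N$ and $0\le p\le P<N$.

*2) Random-walk drift:* The sensor is calibrated at time zero, and its bias is $d_n=\delta_1+\dots+\delta_n$. The steps are i.i.d. with a known law $\mu$, normalized to mean zero and variance one.

*3) Gaussian measurement noise:* The $w_n$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the steps. The drift strength of [1] is therefore $\gamma=\sigma^{-2}$.

With $\mathbf A$ the lower triangular matrix of ones, the observation and its covariance are

$$
z=\mathbf X\beta+\mathbf A\delta+w,\qquad \boldsymbol\Sigma=\sigma^2\mathbf I+\mathbf A\mathbf A'.
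$$

Let $f$ be the density of $\mathbf A\delta+w$, and let $\mathbf J=\int\nabla f\,\nabla f'/f$ be its $N\times N$ information matrix. The true and Gaussian CRBs are

$$
\mathbf V=(\mathbf X'\mathbf J\mathbf X)^{-1},\qquad \mathbf V^G=(\mathbf X'\boldsymbol\Sigma^{-1}\mathbf X)^{-1}.
$$

Since $z$ is an unbiased estimator of its mean, and revealing $\delta$ can only add information,

$$
\boldsymbol\Sigma^{-1}\preceq\mathbf J\preceq\sigma^{-2}\mathbf I. \tag{2}
$$

We also use the least-squares identity

$$
x'\boldsymbol\Sigma^{-1}x=\min_g\left\{\sigma^{-2}|x-\mathbf Ag|^2+|g|^2\right\}. \tag{3}
$$

Here $|\cdot|$ is the Euclidean norm. We write $[x]_t$ for the representative of $x$ modulo $t$ in $(-t/2,t/2]$.

## III. Main Result: Single Sensor Case

### A. A dual tracking problem

The first lemma bounds $\mathbf J$ by an estimation error for an auxiliary Gaussian walk. Weak drift makes this walk slow.

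**Lemma 1.** *Let $\nu\sim\mathcal N(0,\mathbf I/(4\sigma^2))$ and $\xi_n=\sum_{i=n}^N\nu_i$. Let $\mathcal U$ be a linear isometry from complex $L^2(\mu^{\otimes N})$ into $L^2$ of a $\sigma$-finite measure space. Given $\nu$, draw $Y$ with density $|\mathcal U\psi_\xi|^2$, where $\psi_\xi(\delta)=e^{i\xi'\delta}$. Then, for every $x\in\mathbb R^N$ and every bounded real measurable $h$,*

$$
x'\mathbf Jx\le4\,\mathbb E\big(x'\nu-h(Y)\big)^2 .
$$

*Proof:* Let $\phi$ be the density of $w$. Regard $\Psi(z)=\sqrt{\phi(z-\mathbf A\delta)}$ as an element of $L^2(\mu^{\otimes N})$, and put $\Phi=\mathcal U\Psi$. This is a smooth function of $z$ with $f=\|\Phi\|^2$. Since $h$ is real, the derivative in direction $x$ satisfies

$$
\partial_xf=2\operatorname{Re}\langle\Phi,(\partial_x+ih)\Phi\rangle .
$$

Hence $(\partial_xf)^2/f\le4\|(\partial_x+ih)\Phi\|^2$. Integrate in $z$ and apply Plancherel's theorem with kernel $e^{i\nu'z}$. The operator $\partial_x$ becomes $-ix'\nu$, and $\Phi$ becomes $\mathcal U\psi_\xi$ times the square root of the density of $\nu$. ∎

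### B. Tracking through incommensurate phases

A suitable isometry turns $Y$ into noisy readings of the auxiliary walk modulo several periods. Unwrapping these readings produces occasional cycle slips, whose effect would grow with $N$. The next lemma corrects them.

**Lemma 2.** *Let $\omega\in\mathbb R^r$ satisfy $\omega_1>0$, $|\omega_i|\le\omega_1/2$ for $i\ge2$, and*

$$
\limsup_{t\to\infty}\frac1t\log\frac1{\operatorname{dist}(t\omega,2\pi\mathbb Z^r)}<\infty. \tag{4}
$$

*There is $c>0$ such that the following holds whenever $\lambda$ exceeds a constant depending only on $\omega$.*

*Let $(Z_j)_{j\in\mathbb Z}$ be i.i.d. and $\zeta_0=0$. Let $\zeta_j-\zeta_{j-1}\in\mathbb R$ and $\epsilon_j\in(-\pi,\pi]^r$ be fixed functions of $Z_j$ with*

$$
\mathbb Ee^{\lambda^2|\epsilon_j|}\le2,\qquad \mathbb Ee^{2\lambda|\zeta_j-\zeta_{j-1}|}\le1+\lambda^{-2}. \tag{5}
$$

*Put $\theta_j=\zeta_j\omega+\epsilon_j \pmod{2\pi}$. For every $n$ there are bounded estimators $\tilde\zeta_j$, $1\le j\le n$, each a function of $(\theta_i)_{i\le j}$, with the following property. For every real measurable $\Upsilon$ with $|\Upsilon(x,Z)|\le|x|+1$, the vector with entries*

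$$
\Upsilon(\tilde\zeta_j-\zeta_j,Z_j)-\Upsilon(\epsilon_{j,1}/\omega_1,Z_j)
$$

*has covariance matrix at most $e^{-c\lambda}\mathbf I$.*

*Proof:* See Appendix A. ∎

### C. Cramér–Rao bounds for $\chi<\infty$

**Proposition 1.** *Let $\mu$ be admissible with $\chi(\mu)<\infty$. For every $\varepsilon>0$ there is $\gamma_0=\gamma_0(\mu,\varepsilon)>0$ such that, for all $\gamma\le\gamma_0$ and all $N$,*

$$
\boldsymbol\Sigma^{-1}\preceq\mathbf J\preceq(1+\varepsilon)\boldsymbol\Sigma^{-1}.
$$

*In particular, $(1+\varepsilon)^{-1}\mathbf V^G\preceq\mathbf V\preceq\mathbf V^G$ for all $N>P\ge0$.*

*Proof:* See Appendix B. ∎

*Remark 1.1: Biased estimators.* The information does not depend on $\beta$. Apply the van Trees inequality [13] along the line spanned by column $p$ of $\mathbf V$, with increasingly wide priors. It gives $\sup_\beta\mathbb E(\hat\beta_p-\beta_p)^2\ge\mathbf V_{p,p}$ for every estimator. Under Proposition 1, generalized least squares is therefore minimax up to the factor $1+\varepsilon$.

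*Remark 1.2: Earlier calibration.* The calibration age $\tau$ of [1] adds an independent offset of variance $\tau-1$ to all samples. This cannot increase $\mathbf J$. It enlarges $\boldsymbol\Sigma$ by at most the factor $1+(\tau-1)\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1$. Taking $g_n=1/\lceil\sigma\rceil$ for $n\le\lceil\sigma\rceil$, and zero afterwards, in (3) shows that $\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1=O(1/\sigma)$. Proposition 1 thus holds for every fixed $\tau$.

### D. Cramér–Rao bounds for $\chi=\infty$

**Proposition 2.** *Suppose that $\mu$ has an atom and $\chi(\mu)=\infty$. For every fixed $\gamma>0$ and $0\le p\le P$,*

$$
\liminf_{N\to\infty}\frac{\log\mathbf V_{p,p}}{\log N}=-(2p+1).
$$

*Proof:* See Appendix C. ∎

*Remark 2.1: Size of the gain.* Along a subsequence, $\mathbf V^G_{p,p}/\mathbf V_{p,p}$ is $N^{1-o(1)}$ for $p=0$ and $N^{2-o(1)}$ for $p\ge1$. By (2), no step law gives larger exponents. This statement concerns the CRB; we do not claim that one estimator attains it for all $\beta$.

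### E. The criterion

**Theorem 1.** *For admissible $\mu$, the following are equivalent:*

1. *$\chi(\mu)<\infty$.*
2. *$\mathbf V_{p,p}/\mathbf V^G_{p,p}\to1$ as $\gamma\to0$, uniformly in $N$, $P$ and $p$.*
3. *For some $\gamma>0$, the CRB for a constant signal ($P=0$) stays bounded away from zero as $N\to\infty$.*

*Proof:* Proposition 1 gives 1 ⇒ 2. Taking $g=(1,0,\dots,0)'$ in (3) gives $\mathbf V^G\ge1$ for $P=0$, so 2 ⇒ 3. A law with an absolutely continuous component has $\chi=0$ by the Riemann–Lebesgue lemma. An admissible law with $\chi=\infty$ therefore has an atom, and Proposition 2 gives 3 ⇒ 1. ∎

For example, let the support be an affine image of $\{0,1,\alpha\}$. The criterion then says that $\operatorname{dist}(q\alpha,\mathbb Z)\ge e^{-Cq}$ for some $C$ and all integers $q\ge1$. It holds for every irrational algebraic $\alpha$. It fails for rational $\alpha$, and also for the irrational number $\sum_nQ_n^{-1}$ with $Q_1=2$ and $Q_{n+1}=2^{Q_n^2}$.

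## IV. Multiple Sensors

Information matrices add over independent sensors. Suppose that, up to scale, the step laws come from a fixed finite family of admissible laws with $\chi<\infty$. If every drift strength is sufficiently small, Proposition 1 puts the network CRB within a factor $1+\varepsilon$ of the Gaussian one, for any number of sensors and samples. In contrast, a single sensor satisfying the hypotheses of Proposition 2 gives that proposition's conclusion for any fixed network containing it.

## V. Infinitely Many Step Sizes

The restriction to admissible laws reflects a real obstruction.

**Proposition 3.** *There is a bounded, countably supported law with $\chi(\mu)<\infty$ for which the CRB of a constant signal tends to zero at every $\gamma>0$.*

*Proof:* See Appendix D. ∎

## VI. Conclusion

For admissible step laws, finiteness of the exponent (1) decides whether the random-walk bounds of [1] remain asymptotically exact under weak drift. When they do not, the CRB reaches the drift-free polynomial rate along a subsequence. We have not computed a numerical value of $\gamma_0$. We have also not classified singular laws of infinite support, for which Proposition 3 shows that a different criterion is needed.

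## Appendix A: Proof of Lemma 2

In this appendix, $C$ depends only on $\omega$, and $o(\cdot)$ refers to $\lambda\to\infty$, uniformly in the level $k$.

### 1) Frequencies

We run a Euclidean algorithm on $r$-tuples, starting from $\omega$ with leading entry $u_0=\omega_1$. Suppose that the $n$th tuple has leading entry $u_n>0$ and that its other entries have modulus at most $u_n/2$. Let $u_{n+1}$ be the largest of these moduli. Make the corresponding entry positive and leading, and reduce all the others by $[\cdot]_{u_{n+1}}$.

Each entry of either tuple is an integer combination of the other tuple. The absolute sum of the coefficients is at most
$$u_n/u_{n+1}+3/2\le(u_n/u_{n+1})^2.$$
Expressing $\omega$ through the $n$th tuple gives, at $t=2\pi/u_n$,

$$
\operatorname{dist}(t\omega,2\pi\mathbb Z^r)\le Ct^3u_{n+1}.
$$

The distance never vanishes for $t>0$, because a zero would recur at all multiples of $t$ and violate (4). By (4) and continuity, it is at least $e^{-Ct}$ for $t\ge2\pi/\omega_1$. So the algorithm never stops, and $\log(1/u_{n+1})\le C/u_n$.

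Set $v_0=u_0$, and let $v_{k+1}$ be the first $u_n$ that is at most $10^{-4}v_k$. For this $n$, let $B_k$ consist of $v_k$ and the moduli of the entries of tuple $n-1$. Note that $u_{n-1}>10^{-4}v_k$. With $t_k=2\pi/v_k$, we obtain:

- $t_{k+1}\ge10^4t_k$ and $\log t_{k+1}\le Ct_k$.
- $B_k\subset[0,v_k]$ has at most $r+1$ elements and contains $v_{k+1}$.
- Each element of $B_{k+1}$ is an integer combination of $B_k$, with absolute coefficient sum at most $Ct_{k+1}^2$.

### 2) The induction hypothesis

Define

$$
\Lambda_k=\lambda t_k,\qquad \eta_k=2^{-k}/100,\qquad a_k=24\eta_k^2\Lambda_k,
$$

$$
\lambda_0=2\lambda,\qquad \lambda_{k+1}=(1-10\eta_k)\lambda_k .
$$

Then $\lambda_k\ge1.6\lambda$ and $\eta_k^{-8}=o(\Lambda_k)$. The time scales are $R_0=1$ and

$$
R_{k+1}=n_kn_k'R_k,\qquad n_k=\eta_k^{-3}\lceil\Lambda_{k+1}/\eta_k^2\rceil,\qquad n_k'=\lceil\Lambda_{k+1}^{10}\rceil .
$$

We have $\log R_{k+1}\le13\log\Lambda_{k+1}+C\log^2\Lambda_k$. Together with $\log t_{k+1}\le Ct_k$, this gives

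$$
\log R_{k+1}\le C\log^2\Lambda_{k+1},\qquad \log(R_{k+1}\Lambda_{k+1})=o(\Lambda_k). \tag{6}
$$

Call a sequence *$R$-local* if its $j$th term is a fixed function of $Z_{j-R+1},\dots,Z_j$. Call it *observable* if its $j$th term is a function of $(\theta_i)_{i\le j}$. At level $k$ we construct three kinds of observable sequences.

**(P)** For each $v\in B_k$, a phase $\varphi_j^v=v\zeta_j+\alpha_j^v\pmod{2\pi}$, where $\alpha^v$ is $R_k$-local and
$$\Pr(|\alpha_j^v|>\eta_k^2/2)\le1/20.$$

**(C)** A coarse position $c_j=\zeta_j+e_j\pmod{t_k}$, where $e$ is $R_k$-local, $|e_j|\le t_k/2$, and
$$\mathbb Ee^{\lambda|e_j|}\le e^{a_k}.$$

**(T)** An increment estimate
$$I_j=\zeta_j-\zeta_{j-R_k}+b_j-b_{j-R_k}-s_j,$$
where the offset $b$ is $R_k$-local and the slip $s$ is $2R_k$-local. For every finite $S\subset\{0,-R_k,-2R_k,\dots\}$,

$$
\mathbb E\exp\Big[\lambda_k\Big(|b_0|+\sum_{j\in S}|s_j|\Big)\Big]\le\exp(a_k+|S|/\Lambda_k).
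$$

At level zero, use fixed integer combinations of the coordinates of $\theta_j$ for (P), and $c_j=\theta_{j,1}/\omega_1$ for (C). For (T), take $I_j=b_j=0$ and $s_j=\zeta_j-\zeta_{j-1}$. All three bounds follow from (5).

For the induction step, abbreviate

$$
R=R_k,\quad n=n_k,\quad \eta=\eta_k,\quad t=t_{k+1},\quad \Lambda=\Lambda_{k+1}.
$$

Note that $a_k\le\eta^2\Lambda/400$ and $\eta^2\Lambda\ge\Lambda^{3/4}$.

### 3) The next coarse position

Let $v=v_{k+1}\in B_k$. At time $j$, form the guesses

$$
g_i=\varphi^v_{j-iR}/v+\sum_{0\le h<i}I_{j-hR}\pmod t,\qquad 0\le i<n.
$$

Put $W_{j,i}=\sum_{0\le h<i}s_{j-hR}$ and $T_j=\sum_{0\le h<n}|s_{j-hR}|$. Telescoping gives

$$
g_i=\zeta_j+b_j-W_{j,i}+q_i\pmod t,\qquad q_i=\alpha^v_{j-iR}/v-b_{j-iR}.
$$

The $q_i$ are i.i.d. Call $i$ *good* if $|q_i|\le\eta^2t/4$. By (P), and by Markov's inequality in (T), this has probability at least $9/10$.

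Split the indices into $\eta^{-3}$ consecutive groups of equal size. A guess is *confirmed* if more than half of the guesses in its group lie within $\eta^2t$ of it, modulo $t$. Let $c_j'$ be the first confirmed guess, or $g_0$ if there is none.

Let $F_j$ indicate that some group lacks a strict majority of good indices. The $F_j$ with $j\in nR\mathbb Z$ are independent. Hoeffding's inequality gives $\Pr(F_j=1)\le\eta^{-3}e^{-0.3\Lambda/\eta^2}$, so

$$
\mathbb Ee^{4\Lambda F_j/\eta}\le2. \tag{7}
$$

Let $i(j)$ be the first index minimizing the modulus of $[c_j'-\zeta_j-b_j+W_{j,i}]_t$, and let $r_j$ be that residue. We claim that

$$
|r_j|\le\tfrac54\eta^2t+\eta T_j+tF_j. \tag{8}
$$

This is clear if $F_j=1$, so suppose that $F_j=0$. A confirmed guess is within $\eta^2t$ of a good one, because two majorities intersect, and (8) follows. If no guess is confirmed, the absolute slips in every group sum to more than $\eta^2t/2$; otherwise the good guesses in that group would confirm one another. Then $T_j>t/(2\eta)$, so $|r_j|\le t/2<\eta T_j$.

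Define $b_j'=b_j-W_{j,i(j)}+r_j$, so that $c_j'=\zeta_j+b_j'\pmod t$. The selection rule uses only differences of guesses, so $b'$ is $(n+1)R$-local.

### 4) The next increment estimate

Let $I_j^+=\sum_{0\le h<n}I_{j-hR}$ and $j^-=j-nR$, and put

$$
\Delta_j=(W_{j,n}-W_{j,i(j)})+W_{j^-,i(j^-)}+r_j-r_{j^-}.
$$

Then $I_j^++\Delta_j=\zeta_j-\zeta_{j^-}+b_j'-b_{j^-}'$. Hence $[\Delta_j]_t=[c_j'-c_{j^-}'-I_j^+]_t$ is observable. We apply this correction only when it is small:

$$
I_j'=I_j^++[\Delta_j]_t\,\mathbb 1\{|[\Delta_j]_t|\le\eta t\}.
$$

This has the form in (T), with spacing $nR$, offset $b'$ and slip $s_j'=I_j^++\Delta_j-I_j'$. A nonzero $s_j'$ is either an uncorrected $\Delta_j$, or a multiple of $t$ within $\eta t$ of $\Delta_j$. In both cases,

$$
|s_j'|\ge\eta t,\qquad (1-\eta)|s_j'|\le|\Delta_j|. \tag{9}
$$

Fix a finite $S\subset\{0,-nR,-2nR,\dots\}$, and let $S^+=\{0\}\cup S\cup(S-nR)$. Each old slip occurs at most once in the $W$-terms of $b_0'$ and $(\Delta_j)_{j\in S}$, and each $r_j$ occurs at most twice. Thus

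$$
|b_0'|+\sum_S|\Delta_j|\le|b_0|+\sum_{S^+}(T_j+2|r_j|).
$$

Let $\mathcal E_S$ be the event that $s_j'\ne0$ for all $j\in S$. On this event, (8), (9) and $|S^+|\le2|S|+1$ give

$$
\begin{aligned}
(1-7\eta)\Big(|b_0'|+\sum_S|s_j'|\Big)\le{}&(1+2\eta)\Big(|b_0|+\sum_{S^+}T_j\Big)\\
&+2t\sum_{S^+}F_j+\eta^2t\big(\tfrac52-|S|\big).
\end{aligned}
$$

Multiply by $\lambda^*=\lambda_k(1-\eta)/(1+2\eta)$. This number lies in $[\lambda,2\lambda]$ and satisfies $(1-7\eta)\lambda^*\ge\lambda_{k+1}$. Exponentiate and apply Hölder's inequality with exponents $1/(1-\eta)$ and $1/\eta$. By (T) and (7),

$$
\begin{aligned}
&\mathbb E\Big[e^{\lambda_{k+1}(|b_0'|+\sum_S|s_j'|)};\mathcal E_S\Big]\\
&\quad\le\exp\big[(5-|S|)\eta^2\Lambda+a_k+(2|S|+1)(n/\Lambda_k+1)\big]\\
&\quad\le\exp\big[(6-|S|/2)\eta^2\Lambda\big].
\end{aligned}
$$

The last step uses $n/\Lambda_k+1=o(\eta^2\Lambda)$, which holds however large $t_{k+1}/t_k$ is.

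Now sum over the possible subsets of $S$ on which $s'$ is nonzero. Since $6\eta^2\Lambda=a_{k+1}$,

$$
\mathbb Ee^{\lambda_{k+1}(|b_0'|+\sum_S|s_j'|)}\le\exp\big(a_{k+1}+|S|e^{-\eta^2\Lambda/2}\big). \tag{10}
$$

Adding $n_k'$ consecutive increments $I'$ increases the spacing to $R_{k+1}$ and leaves the offset unchanged. Since $n_k'e^{-\eta^2\Lambda/2}\le1/\Lambda$, (10) proves (T) at level $k+1$. Taking $S=\emptyset$ proves (C), with error $[b_j']_t$.

### 5) The next phases

Return to the level-$k$ position $c$, and define $U_h=\sum_{h<l\le j}[c_l-c_{l-1}]_{t_k}$. Let $\Omega$ be the event that $|e_l|<t_k/8$ and $|\zeta_l-\zeta_{l-1}|<t_k/8$ for all $j-n_k'R<l\le j$. By (C), (5) and (6),
$$\Pr(\Omega^c)\le e^{-\Lambda_k/10}.$$
On $\Omega$, we have $U_h=\zeta_j-\zeta_h+e_j-e_h$ throughout this window.

For $v\in B_k$, average $e^{i(\varphi_h^v+vU_h)}$ over the $n_k'$ times $h=j,j-R,\dots$. On $\Omega$, the result is $e^{iv(\zeta_j+e_j)}$ times the average of the i.i.d. variables $e^{i(\alpha_h^v-ve_h)}$. Their mean $M_v$ has real part at least $1/2$, by (P), (C) and $vt_k/8\le\pi/4$.

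Let $\psi_j^v$ be the argument of the observed average divided by $M_v$. If the average vanishes, use $\varphi_j^v$. The error $\psi_j^v-v\zeta_j$ modulo $2\pi$ is $R_{k+1}$-local. By Hoeffding's inequality, outside an event of probability $2e^{-\Lambda_k/10}$, the event $\Omega$ holds and

$$
\big|[\psi_j^v-v(\zeta_j+e_j)]_{2\pi}\big|\le\Lambda^{-4}\quad\text{for all }v\in B_k. \tag{11}
$$

Define the phases for $B_{k+1}$ as the corresponding integer combinations of the $\psi_j^v$. Under (11), their errors are at most $v_{k+1}|e_j|+Ct^2\Lambda^{-4}$. By (C), $|e_j|\le\eta^2t/100$ with probability $1-o(1)$. The errors are then below $\eta^2/8=\eta_{k+1}^2/2$. This proves (P) and completes the induction.

### 6) Combining the levels

Write $c^k,e^k$ for the objects in (C) at level $k$. Given a real number $y_{k+1}$, first move to the nearest point congruent to $\psi_j^{v_{k+1}}/v_{k+1}$ modulo $t_{k+1}$, using the phase in (11). Then move to the nearest point congruent to $c_j^k$ modulo $t_k$, and call the result $y_k$. Break ties upward.

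If $y_{k+1}=\zeta_j+e_j^{k+1}$, $|e_j^{k+1}|<t_{k+1}/8$, and (11) holds, then $y_k=\zeta_j+e_j^k$.

Let $D_j^K$ be the error $y_0-\zeta_j$ when this descent starts from $y_K=\zeta_j+e_j^K$. It is $R_K$-local, and

$$
D_j^0=\epsilon_{j,1}/\omega_1,\qquad |D_j^K|\le2t_K,\qquad \Pr(D_j^{k+1}\ne D_j^k)\le3e^{-\Lambda_k/10}.
$$

The covariance matrix of an $R$-local sequence has norm at most $2R$ times the second moment of one term. For the sequence $\Upsilon(D_j^{k+1},Z_j)-\Upsilon(D_j^k,Z_j)$, this norm is therefore at most

$$
6R_{k+1}(4t_{k+1}+2)^2e^{-\Lambda_k/10}\le e^{-\Lambda_k/12},
$$

by (6). Summing square roots over $k$ bounds the covariance of $\Upsilon(D_j^K,Z_j)-\Upsilon(D_j^0,Z_j)$ by $4e^{-\Lambda_0/12}\mathbf I$, for every $K$.

Finally, define $\tilde\zeta_j$ by starting the descent from the observable value $[c_j^K]_{t_K}$. This estimator is bounded by $2t_K$. Its error equals $D_j^K$ unless $|\zeta_j|\ge t_K/4$ or $|e_j^K|\ge t_K/8$. For fixed $j$, both variables have exponential tails, so the resulting change in $\Upsilon$ tends to zero in $L^2$ as $K\to\infty$, uniformly in $\Upsilon$. Only finitely many $j$ are involved, so a large enough $K$ proves the lemma. ∎

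## Appendix B: Proof of Proposition 1

By (2), only the upper bound needs proof. We build the isometry of Lemma 1 from two maps on $L^2(\mu)$.

### 1) Phase readings

Suppose first that $\mu$ has finite support. Let $\omega$ be a basis of the group generated by the differences of support points. Subtracting multiples of $\omega_1>0$, we may assume that $|\omega_i|\le\omega_1/2$ for $i\ge2$. Since $1-|\hat\mu(t)|^2$ is comparable to $\operatorname{dist}(t\omega,2\pi\mathbb Z^r)^2$, condition (4) holds.

Write the atoms as $a+k'\omega$, with masses $\mu_k$, for $k\in\mathcal K\subset\mathbb Z^r$. The map

$$
u\longmapsto\sum_k\sqrt{\mu_k}\,u(a+k'\omega)e^{-ik'\vartheta}
$$

is an isometry into $L^2$ of the torus with normalized Haar measure. Applied to $e^{i\xi\delta}$, it produces an outcome

$$
\vartheta=\xi\omega+Q\pmod{2\pi}, \tag{12}
$$

where the law of $Q$ does not depend on $\xi$. For $l\in\mathcal K-\mathcal K$, we have $\mathbb Ee^{il'Q}=\sum_k\sqrt{\mu_k\mu_{k+l}}>0$.

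Suppose instead that $\mu$ has an absolutely continuous part with density $f_0\ne0$. Take $\omega$ to be a small positive multiple of $(1,\sqrt2-1)$, which satisfies (4). On that part of $L^2(\mu)$, map $u$ to the unitary Fourier transform of $\sqrt{f_0}\,u$, with kernel $e^{-iy\delta}$, and record $\vartheta=y\omega$ modulo $2\pi$. On the singular part, map $u$ to $u\otimes1$, adjoining a uniform point $\vartheta$ of the torus. Again (12) holds, and
$$\mathbb Ee^{iQ_l}=\int\sqrt{f_0(y)f_0(y+\omega_l)}\,dy>0,\qquad l=1,2.$$

In both cases there is a finite generating set $\mathcal L$ of $\mathbb Z^r$ such that, for $l\in\mathcal L$, the variable $e^{il'Q}$ has positive mean and no atoms.

### 2) Refinement readings

The functions $(1\pm i\delta)/\sqrt2$ are orthonormal in $L^2(\mu)$. Complete them to a basis, and multiply every basis vector by $e^{i\tilde\zeta\delta}$, where $\tilde\zeta$ is a preliminary estimate. Expansion in this basis is an isometry.

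Record $O=\pm1/2$ for the two distinguished outcomes and $O=0$ for the others. For the input $e^{i\xi\delta}$, the mean of $O$ is $G(\xi-\tilde\zeta)$, where

$$
G(u)=\operatorname{Im}\big(\overline{\hat\mu(u)}\;\mathbb E[\delta e^{iu\delta}]\big).
$$

Because $\mu$ has mean zero and variance one, $G$ is 2-Lipschitz and $G(u)=u+o(u)$ at zero.

### 3) Block estimates

Fix $\kappa\in(0,1/2)$. We choose $m$ large, and then $\sigma$ large depending on $m$. Assume for now that $m$ divides $N$.

Split the indices into blocks of length $m$, numbered from the end. Let $\zeta_j$ be the value of $\xi_n$ at the first index of block $j$, and let $\zeta_0=0$. Both $\zeta_j-\zeta_{j-1}$ and the differences $\xi_n-\zeta_j$ within block $j$ depend only on that block's $\nu_n$.

Take phase readings at the first $m_0=\lceil\kappa m\rceil$ indices of each block. For $l\in\mathcal L$, estimate $\zeta_jl'\omega$ by the argument of $\sum_ne^{il'\vartheta_n}$; this sum is almost surely nonzero. Fixed integer combinations of these arguments give $\theta_j=\zeta_j\omega+\epsilon_j\pmod{2\pi}$.

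For large $\sigma$, the block sum of $|\nu_n|$ exceeds $1/m$ with probability at most $e^{-m}$. Hoeffding's inequality then gives

$$
\Pr(|\epsilon_j|>u)\le Ce^{-cm_0u^2}, \tag{13}
$$

with constants depending only on $\mu$. Thus (5) holds with $\lambda=m^{1/5}$.

Let $Z_j$ contain the variables $\nu_n$ and $Q_n$ of block $j$, together with independent uniform variables that will generate its refinement readings. For $j\le0$, simulate independent copies. Lemma 2 supplies estimates $\tilde\zeta_j$.

At the other $m_1=m-m_0$ indices of block $j$, take refinement readings centered at $\tilde\zeta_j$. For fixed simulated variables, the whole procedure is an isometry: it first applies the phase isometries and then, for each outcome, a unitary map to the remaining factors. We may therefore apply Lemma 1 and average over the simulation.

Let $\hat\zeta_j$ be $\tilde\zeta_j$ plus the average of the block's refinement readings. Its error has the form $\Upsilon(\tilde\zeta_j-\zeta_j,Z_j)$ allowed in Lemma 2. Replacing the first argument by $D_j^0=\epsilon_{j,1}/\omega_1$ changes the error vector by a term of covariance at most $e^{-cm^{1/5}}\mathbf I$.

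After this replacement, the errors are i.i.d. Their conditional means given $(\nu,Q)$ are

$$
D_j^0+\frac1{m_1}\sum_nG(\xi_n-\zeta_j-D_j^0).
$$

By (13) and the properties of $G$, these have second moment $o(1/m)$ when $\sigma\ge m^2$. Hence

$$
\hat\zeta_j-\zeta_j=M_j+H_j, \tag{14}
$$

where the $M_j$ are independent, centered, uncorrelated with $\nu$, and of variance at most $1/(4m_1)$. The remainder satisfies $\operatorname{Cov}(H)\preceq o(1/m)\mathbf I$, uniformly in $N$.

### 4) Comparison with the Gaussian information

Given $x$, let $g$ minimize (3), and put $E^2=x'\boldsymbol\Sigma^{-1}x$ with $E\ge0$. If $m$ does not divide $N$, extend $g$ by zeros and $x$ by the constant $(\mathbf Ag)_N$. This preserves the value of the objective in (3) and cannot decrease $x'\mathbf Jx$.

Let $\bar g_j$ be the sum of $g$ over block $j$, and let the vector $\bar g$ place this sum at the block's first index. Cauchy–Schwarz gives
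$$|\bar g|^2\le m|g|^2,\qquad |\mathbf A(g-\bar g)|\le m|g|.$$
Since $\xi=\mathbf A'\nu$,

$$
x'\nu-\sum_j\bar g_j\hat\zeta_j=(x-\mathbf A\bar g)'\nu-\sum_j\bar g_j(M_j+H_j).
$$

In Lemma 1, take $h=\sum_j\bar g_j\hat\zeta_j$ plus the constant that centers this error. By (14),

$$
\begin{aligned}
\sqrt{x'\mathbf Jx}&\le\Big(\frac{|x-\mathbf A\bar g|^2}{\sigma^2}+\frac{|\bar g|^2}{m_1}\Big)^{1/2}+o(m^{-1/2})|\bar g|\\
&\le\Big[\sqrt{m/m_1}\,(1+m/\sigma)+o(1)\Big]E .
\end{aligned}
$$

Choose $\kappa$ small, then $m$ large, and then $\sigma$ large. The bracket is then at most $\sqrt{1+\varepsilon}$, for all $x$ and $N$. ∎

## Appendix C: Proof of Proposition 2

By (2), $\mathbf V\succeq\sigma^2(\mathbf X'\mathbf X)^{-1}$, whose $p$th diagonal entry has order $N^{-2p-1}$. It suffices to show that, for every $\varepsilon>0$,

$$
\mathbf X'\mathbf J\mathbf X\succeq N^{-\varepsilon}\mathbf X'\mathbf X\quad\text{for infinitely many }N. \tag{15}
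$$

Fix a large $M$. There are arbitrarily large $t$ with $1-|\hat\mu(t)|\le e^{-Mt}$. For such a $t$, put $N=\lfloor e^{Mt/2}\rfloor$.

Let $a$ be an atom. By dominated convergence, the average of $\hat\mu(u)e^{-iua}$ over an interval tends to $\mu(\{a\})$ as its length grows, uniformly in its position. Every interval of some fixed length therefore contains a point where $|\hat\mu|\ge\mu(\{a\})/2$. Choose such points
$$t=u_0>u_1>\dots>u_L=0,$$
with $L\le Ct$ and gaps $h_l=u_{l-1}-u_l\le C$.

Take $\beta=0$. For $0\le n\le N-L$,

$$
T_n\triangleq\exp\Big(i\sum_{l=1}^Lh_lz_{n+l}\Big)=e^{itd_n}Y_n,
$$

where $|Y_n|=1$ and $Y_n$ depends only on the steps and noise at times $n+1,\dots,n+L$. Its mean $\kappa$ satisfies

$$
|\kappa|=\prod_{l=1}^L|\hat\mu(u_{l-1})|e^{-\sigma^2h_l^2/2}\ge e^{-C(1+\sigma^2)t}.
$$

Let $\vartheta=\arg\hat\mu(t)$. Given a direction $x$, define

$$
\bar x_n=\sum_lh_lx_{n+l},\qquad S=\sum_n\bar x_n\operatorname{Im}\big(e^{-in\vartheta-i\arg\kappa}T_n\big).
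$$

The derivative of $\mathbb ES$ when the mean of $z$ moves in direction $x$ is

$$
|\kappa|\sum_n\bar x_n^2|\hat\mu(t)|^n\ge|\kappa||\bar x|^2/2 .
$$

Also, $\mathbb E|e^{itd_n-in\vartheta}-1|^2=2(1-|\hat\mu(t)|^n)\le2/N$. Replacing $e^{itd_n-in\vartheta}$ by one thus changes $S$ by at most $\sqrt2|\bar x|$ in $L^2$. The resulting sum has variance at most $2L|\bar x|^2$. Hence $\operatorname{Var}S\le8L|\bar x|^2$, and the Cramér–Rao inequality gives

$$
x'\mathbf Jx\ge\frac{|\kappa|^2|\bar x|^2}{32L}.
$$

If $x$ samples a polynomial of degree at most $P$, equivalence of norms on the rescaled polynomials gives
$$\max_n|x_n|\le C_PN^{-1/2}|x|,\qquad \max_n|x_{n+1}-x_n|\le C_PN^{-3/2}|x|.$$
The weights $h_l$ are positive with sum $t$, and $L/N\to0$. So $|\bar x|\ge t|x|/2$ for large $t$, and then $x'\mathbf Jx\ge|\kappa|^2|x|^2$. Taking $M$ large enough proves (15). ∎

## Appendix D: Proof of Proposition 3

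The claim concerns all noise levels, so we need not normalize the step variance. For each $k\ge1$, split mass $e^{-2^k}$ equally between $\pm2^{-k}$. Put the remaining mass at zero. Then $\hat\mu\ge1/2$. For $t\ge2$, choosing $k$ with $t2^{-k}\in[1,2)$ gives $1-\hat\mu(t)\ge(1-\cos1)e^{-t}$. Thus $\chi(\mu)\le1$.

Let $\mu_k$ move all atoms of modulus below $2^{-k}$ to zero. Then

$$
1\le\hat\mu_k/\hat\mu\le1+8e^{-2^{k+1}}.
$$

Call a statistic *positive* if it is a finite sum of terms $e^{ih'z}$ with positive coefficients. This class is closed under products and conjugation. At zero signal,

$$
\mathbb Ee^{ih'z}=e^{-\sigma^2|h|^2/2}\prod_n\hat\mu\Big(\sum_{l\ge n}h_l\Big).
$$

So, for a positive statistic of the first $\ell\le e^{2^{k+1}}$ samples, the expectations under $\mu$ and $\mu_k$ differ by a factor of at most $e^8$.

Start with $S_0=e^{2\pi iz_1}$, and put $n_k=\lfloor e^{2^k}/2\rfloor$. Evaluate $S_k$ on $2n_k$ consecutive disjoint windows. Let $S_{k+1}$ be the average of the first $n_k$ values times the average of the last $n_k$. It is positive and uses at most $e^{2^{k+1}}$ samples. By induction,

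$$
S_k(z+\beta_0\mathbf 1)=e^{2\pi i2^k\beta_0}S_k(z). \tag{16}
$$

Under $\mu_k$ the drift lies in $2^{-k}\mathbb Z$, so (16) makes the window values i.i.d. Let $Q_k=\mathbb E_\mu|S_k|^2/(\mathbb E_\mu S_k)^2$. Computing under $\mu_k$ and changing back to $\mu$ gives

$$
Q_{k+1}\le C(1+Q_k/n_k)^2 .
$$

Thus $y_k=2^{-k}\log Q_k$ satisfies $y_{k+1}\le\max(y_k-1,0)+C2^{-k}$. Whatever the value of $y_0$, eventually $y_k=O(2^{-k})$, so $Q_k$ is bounded.

By (16) and the Cramér–Rao inequality, the samples used by $S_k$ carry information at least $(2\pi2^k)^2/Q_k$ about $\beta_0$. This tends to infinity, and the information is nondecreasing in $N$. ∎
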